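# Complexity in Trained Asset Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the in-sample and out-of-sample performance of stochastic discount factors (SDFs) whose features are learned from the data. When stocks greatly outnumber periods, training a diversified model on a panel is equivalent to training it with independent Gaussian shocks. This holds even if characteristics are arbitrarily persistent and respond to past returns. For wide neural networks and for convex models, we obtain exact asymptotics for the Sharpe ratio and the pricing errors. The gap between in-sample and out-of-sample performance is governed by one number, which one extra training run reveals.

## 1 Introduction

A machine learning SDF gives each of $N$ stocks a position that depends on its characteristics:

$$M_t=1-r_t(w),\qquad r_t(w)=N^{-1/2}\sum_{i=1}^N w(X_{i,t})R_{i,t}.\tag{1}$$

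The function $w$ is trained to minimize a penalized average of $M_t^2$ over $T$ periods.

Didisheim, Ke, Kelly and Malamud (2023), henceforth DKKM, solve this problem when $w$ is a ridge combination of fixed signals. Their signals are linear transformations of independent variables, redrawn every period. They find that complexity adds both shrinkage and risk.

Models used in practice differ in two ways. Their features are often trained, so the estimator has no closed form. Their inputs are persistent and include past returns, so the observations are dependent. We develop an exact theory that allows for both.

### 1.1 Diversification Makes Training Gaussian

However nonlinear $w$ is, the return in (1) is a sum across stocks, and so it is nearly normal for any fixed $w$. That alone says little about training, which selects an extreme strategy from exponentially many candidates.

Our first result is that the whole training problem behaves as if the shocks were Gaussian and independent over time. It needs neither convexity nor any mixing condition. The proof replaces one stock's entire history at a time. For models with $O(T)$ degrees of freedom it requires only $N/T\to\infty$, and we show that this condition cannot be weakened.

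### 1.2 Exact Performance of Wide Networks

Let $\mathcal L(w)$ be the out-of-sample second moment of the SDF, and let $W$ be a single draw of Gaussian white noise on the space of characteristics. Our second result is that a wide or convex model performs exactly like the solution of

$$\min_w\ \Big(\sqrt{\mathcal L(w)}-W(w)/\sqrt T\Big)_+^2+\text{penalty}(w).\tag{2}$$

The panel no longer appears in (2). Every weight in the network may be trained, the number of parameters is unrestricted, and no kernel approximation is made. The two effects found by DKKM turn out to be general properties of (2).

### 1.3 The Complexity Wedge

DKKM call the gap between in-sample and out-of-sample performance the complexity wedge, and they split it into overfit and limits to learning. We show that, in its first two moments, the in-sample SDF is the out-of-sample SDF multiplied by a number $\gamma$. Retraining once with a noisy target estimates $\gamma$, and hence the out-of-sample Sharpe ratio.

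We also bound the split. If the model contains the true SDF and does not overshrink, then on a logarithmic scale limits to learning make up at most half of the wedge. Observable performance therefore gives an upper bound on the true Sharpe ratio.

### 1.4 Literature

Kelly, Malamud and Zhou (2024) and DKKM analyze ridge estimators. Kelly, Kuznetsov, Malamud and Xu (2024) study neural SDFs through a tangent kernel. Chen, Kelly and Malamud (2025) bound limits to learning from below for estimators that are linear in the target. Chen, Pelger and Zhu (2024) and Afsharhajari and Li (2026) provide evidence on trained and sparse SDFs.

The closest universality theorem is that of Montanari and Saeed (2022), who treat possibly nonconvex risk minimization with given features and independent observations. See also Hu and Lu (2023) and Han and Shen (2023). Mallory, Huang and Austern (2025) allow block dependence and mixing. We use the soft-minimum form of Lindeberg's method, as in Chatterjee (2005). Our departure is to exchange stocks instead of observations, which accommodates trained features and unlimited persistence together.

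For linear regression with Gaussian regressors, problems of the form (2) come from the comparison theorem of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). See Loureiro et al. (2021) and Celentano, Montanari and Wei (2023). In that setting, counterparts of our second-moment identity and of Corollary 6 appear in Bellec (2023) and Zhou et al. (2021). Our contribution is to show that these laws hold for trained networks in dependent, non-Gaussian panels. Convexification by width follows Barron (1993) and Bach (2017). Measuring complexity by perturbing the target follows Ye (1998).

Section 2 sets out the assumptions. Sections 3 and 4 contain the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Environment

All limits are taken as $T\to\infty$, and limits of random variables are in probability. Every object may depend on $T$, except for a constant $K\ge1$. For $v\in\mathbb R^T$ we write $|v|_T^2=T^{-1}\sum_t v_t^2$.

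### 2.1 Returns and Characteristics

The characteristics $X_{i,t}$ are known at the start of period $t$ and may have any dimension.

**Assumption 1 (Conditional Factor Structure).** *Excess returns are*

$$R_{i,t}=N^{-1/2}\beta(X_{i,t})'G_t+\varepsilon_{i,t},\qquad |\beta(x)|\le K.$$

*The factors satisfy $E|G_t|^2\le K$. Their sample mean and sample second moment matrix differ by $o_p(1)$, in Euclidean and operator norm, from those of a vector $G$ with $E|G|^2\le K$. Conditionally on the path of the factors:*

1. *The histories $(X_{i,t},\varepsilon_{i,t})_t$ are independent across stocks.*
2. *For all real $u$, $E[e^{u\varepsilon_{i,t}}\mid X_{i,1},\dots,X_{i,t},\varepsilon_{i,1},\dots,\varepsilon_{i,t-1}]\le e^{K^2u^2/2}$.*
3. *Every $(X_{i,t},\varepsilon_{i,t})$ has the law of one pair $(X,\varepsilon)$, and $E[\varepsilon^2\mid X]\ge1/K$.*

The second condition implies that shocks have conditional mean zero. The dynamics are otherwise free. A characteristic may never change, or it may be a function of the stock's past shocks, as residual momentum is. The scale $N^{-1/2}$ keeps Sharpe ratios bounded and plays the role of the bounded trace condition in DKKM.

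### 2.2 Architectures and Width

An *architecture* is a set $\mathcal A$ of measurable functions of the characteristics, together with a penalty $j$. Let $\mathcal N(s)$ be the number of closed balls of radius $s$, in the supremum norm, needed to cover $\mathcal A$.

**Assumption 2 (Diversification).** *The set $\mathcal A$ is compact in the supremum norm, its members satisfy $|a|\le K$, and $j:\mathcal A\to[0,K]$ is continuous. For some $\delta=\delta_T\to0$, with $\kappa=1+T^{-1}\log\mathcal N(\delta)$,*

$$\int_0^\delta\sqrt{T^{-1}\log\mathcal N(s)}\,ds\to0,\qquad \kappa^8\,T/N\to0.$$

The bound on $a$ is a position limit. The remaining conditions hold in the following two cases.

- Suppose $\log\mathcal N(s)=O(Ts^{-p})$ for a fixed $p<2$. Then $N/T\to\infty$ suffices, because $\delta$ can tend to zero slowly. This includes ridge and lasso on $O(T)$ arbitrary nonlinear features.
- Suppose $\mathcal A$ is a network with $O(T)$ bounded parameters, whose Lipschitz constant in those parameters is polynomial in $T$. Taking $\delta=1/T$ shows that $N/(T\log^8T)\to\infty$ suffices.

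A model of *width* $k$ is an average of $k$ members of $\mathcal A$, trained jointly. A member may be a single neuron or a deep subnetwork. We identify the model with the empirical distribution $\rho$ of its members and write

$$w_\rho=\int a\,d\rho(a),\qquad J(\rho)=\int j\,d\rho.$$

Let $\mathcal P_k$ be the set of these distributions, and let $\mathcal P_\infty$ be the set of all probability measures on $\mathcal A$. The in-sample loss is $\hat{\mathcal L}(w)=|1-r(w)|_T^2$. A *trained model* is any $\hat\rho\in\mathcal P_k$ that comes within $o_p(1)$ of

$$\min_{\rho\in\mathcal P_k}\ \hat{\mathcal L}(w_\rho)+J(\rho).\tag{3}$$

We write $\hat w=w_{\hat\rho}$. The model is *wide* if $k/\kappa\to\infty$, and *convex* if $\mathcal A$ and $j$ are convex.

### 2.3 Out-of-sample Performance

Define

$$b(w)=E[w(X)\beta(X)],\qquad \langle w,w'\rangle=E[w(X)w'(X)\varepsilon^2],\qquad \|w\|^2=\langle w,w\rangle.$$

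A *white noise* is a centered linear Gaussian process with covariance $\langle w,w'\rangle$. Let $W,W_0,W_1,\dots$ be white noises that are independent of each other and of everything else. Set

$$R(w)=b(w)'G+W_0(w),\qquad M(w)=1-R(w),\qquad \mathcal L(w)=E[M(w)^2].$$

When $w$ is random, these moments hold $w$ fixed. They describe the next period even when that period inherits its characteristics from the training sample.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, with the conditions on stocks extended to date $T+1$. Let $G_{T+1}$ be a copy of $G$ that is independent of all other variables. Then the conditional mean and second moment of $r_{T+1}(w_\rho)$, given the information at the start of that period, differ from those of $R(w_\rho)$ by $o_p(1)$, uniformly over $\rho\in\mathcal P_\infty$.*

Let $w_*$ minimize $\mathcal L$ over all $w$ with $\|w\|<\infty$. We call $M(w_*)$ the true SDF. It satisfies $E[M(w_*)R(w)]=0$ for all $w$, and

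$$\mathcal L_*:=\mathcal L(w_*)=E[M(w_*)]=1/(1+SR_*^2),$$

where $SR_*$ is the largest Sharpe ratio. The difference $\mathcal L(w)-\mathcal L_*$ is the squared Hansen–Jagannathan distance when all managed portfolios are test assets.

There is a constant $C$ with $|E[R(w)]|\le C\|w\|$, and $\operatorname{Var}R(w)\ge\|w\|^2$. Hence $\mathcal L_*$ is bounded away from zero.

A nonrandom function $\Gamma(w)$ is *regular* if it is bounded and Lipschitz in $\|\cdot\|$ on the models $w_\rho$, uniformly in $T$. Both $E[R(w)]$ and $\mathcal L(w)$ are regular.

## 3 Properties of Trained SDFs

### 3.1 Gaussian Equivalence

The *Gaussian economy* has the same factor realizations as the panel, and its returns are

$$r_t^{\mathrm G}(w)=b(w)'G_t+W_t(w).$$

We compare the two economies on a family of training problems. Fix $\alpha,s\in[-1,1]$ and let $y_t=1+\alpha+s\eta_t$, where the $\eta_t$ are standard normal and independent of each other and of everything else. Define

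$$V_k=\min_{\rho\in\mathcal P_k}\ |y-r(w_\rho)|_T^2+J(\rho)+\Gamma(w_\rho).\tag{4}$$

Define $V_k^{\mathrm G}$ in the same way, with $r^{\mathrm G}$ in place of $r$.

**Theorem 1 (Gaussian Equivalence).** *Under Assumptions 1 and 2, $V_k-V_k^{\mathrm G}\to0$ for every regular $\Gamma$ and every sequence of widths $1\le k\le\infty$.*

Since $\Gamma$ can reward or penalize out-of-sample moments, the two economies offer the same tradeoff between fit and performance. The case $k=1$ covers a single nonconvex network.

**Proposition 2 (The Cross-section Must Be Large).** *For every fixed $n>0$, there is an economy with $N=\lceil nT\rceil$ that satisfies Assumption 1, and a convex model with $\log\mathcal N(s)=O(T/s)$, for which the conclusion of Theorem 1 fails.*

### 3.2 The White Noise Benchmark

Let

$$q(w)=\sqrt{\mathcal L(w)}-W(w)/\sqrt T,\qquad \Phi(\rho)=q(w_\rho)_+^2+J(\rho).$$

Let $\tilde\rho$ minimize the convex function $\Phi$ over $\mathcal P_\infty$, and define

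$$\tilde w=w_{\tilde\rho},\qquad \tilde p=q(\tilde w)_+,\qquad \gamma=\tilde p\big/\sqrt{\mathcal L(\tilde w)}.$$

**Theorem 3 (Exact Performance).** *Suppose Assumptions 1 and 2 hold and the model is wide or convex.*

*(i) We have $\hat{\mathcal L}(\hat w)-\tilde p^2\to0$ and $J(\hat\rho)-J(\tilde\rho)\to0$.*

*(ii) Suppose also that, for some fixed $c_0>0$,*

$$\Pr\big(\hat{\mathcal L}(\hat w)\ge c_0\big)\to1.\tag{5}$$

*Then $\Gamma(\hat w)-\Gamma(\tilde w)\to0$ for every regular $\Gamma$. In particular, $\hat w$ and $\tilde w$ have asymptotically the same expected return, variance and Hansen–Jagannathan distance.*

*(iii) Whenever $\gamma>0$, the benchmark $\tilde\rho$ also minimizes*

$$\mathcal L(w_\rho)-2\tau W(w_\rho)+J(\rho)/\gamma,\qquad \tau^2=\mathcal L(\tilde w)/T.\tag{6}$$

The benchmark is independent of the panel. Each quantity in (i) and (ii) is therefore within $o_p(1)$ of a nonrandom number, which can be computed from (2).

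Problem (6) describes an investor who knows all second moments but has two handicaps. The penalty is multiplied by $1/\gamma$, which is implicit shrinkage. Expected returns are observed with noise of size $\tau$, which is complexity risk. The noise rises with the investor's own out-of-sample loss, so estimation error feeds on itself.

### 3.3 Ridge as a Check

Take $w=\lambda'\varphi$ with penalty $z|\lambda|^2$ and a fixed number of factors, and ignore the position limit. Let $\mu=E[R(\varphi)]$ and $B=E[R(\varphi)R(\varphi)']$. With $Z=z/\gamma$, problem (6) gives

$$\tilde\lambda=(B+Z)^{-1}\big(\mu+\tau W(\varphi)\big).$$

Replacing linear and quadratic forms in $W$ by their means yields

$$\frac zZ=1-\frac{\operatorname{tr}B(B+Z)^{-1}}T,\qquad \mathcal L(\tilde w)=\frac{\mathcal R(Z)}{1-T^{-1}\operatorname{tr}B^2(B+Z)^{-2}},$$

where $\mathcal R(Z)$ is the loss of the infeasible ridge SDF. These expressions are equivalent to equations (34) and (51) of DKKM. The calculation is only a consistency check, and we do not use it below.

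## 4 The Complexity Wedge

### 4.1 One Number Determines the Wedge

Write $\hat M_t=1-r_t(\hat w)$. Let $V(s)$ be the value of (3) when the target $1$ is replaced by $1+s\eta_t$.

**Theorem 4 (The Wedge).** *Under the conditions of Theorem 3(ii),*

$$\frac1T\sum_t\hat M_t=\gamma\,E[M(\hat w)]+o_p(1),\qquad \frac1T\sum_t\hat M_t^2=\gamma^2\,E[M(\hat w)^2]+o_p(1).\tag{7}$$

*There is a constant $C$ such that, for each fixed small $s>0$,*

$$\Big|\frac{V(s)-V(0)}{s^2}-\gamma\Big|\le Cs^2+o_p(1).\tag{8}$$

Thus $1-\gamma$ is the share of injected noise that training absorbs. Let $\hat\sigma$ be the in-sample volatility of the trained portfolio. If $\hat\sigma$ is bounded away from zero, (7) gives

$$SR_{\text{in-sample}}-SR_{\text{out-of-sample}}=\frac{1-\gamma}{\hat\sigma}+o_p(1).$$

By (8), the right side can be computed without a holdout sample.

### 4.2 Overfit Versus Limits to Learning

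**Corollary 5 (A Bound on True Predictability).** *Assume the conditions of Theorem 3(ii). Suppose $w_*=w_{\rho_*}$ for a nonrandom $\rho_*\in\mathcal P_\infty$ with $J(\rho_*)\le J(\hat\rho)+o_p(1)$. Then*

$$\sqrt{\hat{\mathcal L}(\hat w)\,\mathcal L(\hat w)}-o_p(1)\ \le\ \frac1{1+SR_*^2}\ \le\ \mathcal L(\hat w).$$

The condition on $J$ is automatic when the model is regularized by constraints alone. In logarithms, the left inequality says that the limit to learning $\log(\mathcal L/\mathcal L_*)$ is asymptotically no larger than the overfit $\log(\mathcal L_*/\hat{\mathcal L})$.

### 4.3 The Virtue of Width

Define $\omega=T^{-1/2}E\sup_{a\in\mathcal A}W(a)$. This quantity depends on the architecture and not on the width.

**Corollary 6.** *Under Assumptions 1 and 2,*

$$\sqrt{\mathcal L(w_\rho)}\le\sqrt{\hat{\mathcal L}(w_\rho)}+\omega+o_p(1)$$

*uniformly over $\rho\in\mathcal P_\infty$. If $j=0$, a trained model of any width $k$ satisfies*

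$$\sqrt{\mathcal L(\hat w)}\le\min_{\rho\in\mathcal P_k}\sqrt{\mathcal L(w_\rho)}+\omega+o_p(1).$$

The first bound applies to the output of any training algorithm. In the second, doubling the width can only lower the approximation term, and it leaves the statistical cost unchanged.

## 5 Conclusion

Averaging across stocks makes SDF estimation tractable even when features are trained and characteristics are persistent. Wide networks and convex models all reduce to one white noise problem, which determines their performance and their complexity wedge.

The results have limits. The exact formulas concern approximate global minimizers, and we do not bound the time needed to find them. They exclude exact interpolation. For narrow nonconvex networks we prove Gaussian equivalence and a bound, but no formula. We also require position limits, conditionally independent stocks and many more stocks than periods, so our assumptions neither contain nor are contained in those of DKKM.

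## A Uniform Approximations

Positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. Decompose $r_t(w)=\hat b_t(w)'G_t+U_t(w)$, where

$$\hat b_t(w)=\frac1N\sum_iw(X_{i,t})\beta(X_{i,t}),\qquad U_t(w)=\frac1{\sqrt N}\sum_iw(X_{i,t})\varepsilon_{i,t}.$$

Cover $\mathcal A$ by $\mathcal N(\delta)$ closed balls, and choose in each ball a member of $\mathcal A$ with the smallest penalty. This gives a set $\mathcal A_\delta\subset\mathcal A$ with at most $e^{\kappa T}$ elements. It also gives a measurable map $\pi:\mathcal A\to\mathcal A_\delta$ with

$$\|a-\pi a\|_\infty\le2\delta,\qquad j(\pi a)\le j(a).$$

**Lemma 2.** *Under Assumptions 1 and 2:*

*(a) $\max_t\sup_{a\in\mathcal A}|\hat b_t(a)-b(a)|\to0$.*

*(b) $\sup_a|U(a-\pi a)|_T\to0$ and $\sup_a|U(a)|_T^2=O_p(\kappa)$.*

*(c) Part (b) also holds for $(W_t)_{t=1}^T$ in place of $U$, and $\sup_a|W(a-\pi a)|/\sqrt T\to0$.*

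**Proof.** Condition on the factors. The vector $\hat b_t(a)$ averages $N$ independent vectors, each with mean $b(a)$ and norm at most $K^2$. Its expected error is at most $K^2/\sqrt N$. Apply the bounded differences inequality, with a union bound over dates and over $\mathcal A_\delta$. The supremum in (a) is then $O_p(\delta+\sqrt{\kappa T/N})$.

For a bounded function $f$ and $u\in\mathbb R^T$, conditioning successively within each stock gives

$$E\exp\big(u'U(f)\big)\le\exp\big(K^2\|f\|_\infty^2|u|^2/2\big).\tag{9}$$

The unit sphere has a $1/2$-net with at most $5^T$ points, and $|v|$ is at most twice the maximum of $u'v$ over that net. So for any finite family $\mathcal F$ of functions bounded by $s$,

$$E\max_{f\in\mathcal F}|U(f)|_T\le Cs\big(1+T^{-1}\log|\mathcal F|\big)^{1/2}.\tag{10}$$

Apply (10) to the links between nets of $\mathcal A$ with radii $2^{-l}\delta$, $l\ge0$, and sum over $l$:

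$$E\sup_a|U(a-\pi a)|_T\le C\delta+C\int_0^\delta\sqrt{T^{-1}\log\mathcal N(s)}\,ds\to0.$$

Applying (10) to $\mathcal A_\delta$ completes (b). Since $\|f\|\le K\|f\|_\infty$, the white noises also satisfy (9), and the same argument proves (c). □

The same chaining gives versions of the white noises that are continuous on $\mathcal A$. All our minima therefore exist by compactness. By linearity, the bounds of Lemma 2 extend to all $w_\rho$.

**Proof of Lemma 1.** Part (a) of Lemma 2 holds at date $T+1$ as well. It remains to treat the idiosyncratic variance $N^{-1}\sum_iw(X_{i,T+1})^2v_i$, where $v_i\le K^2$ is the conditional variance of $\varepsilon_{i,T+1}$.

For $a,a'\in\mathcal A_\delta$, the variables $a(X_{i,T+1})a'(X_{i,T+1})v_i$ are bounded. Given the factors, they are independent with mean $\langle a,a'\rangle$. Hoeffding's inequality and a union bound show that their averages converge uniformly over pairs. Pass to $\mathcal A$ using $\pi$, and integrate against $\rho\otimes\rho$. □

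## B Proof of Theorem 1

**Step 1: A finite architecture.** Evaluating (4) at one fixed member of $\mathcal A$ shows that its value is $O_p(1)$. Since $J$ and $\Gamma$ are bounded, the loss at a minimizer is also $O_p(1)$. A uniform $o_p(1)$ change in the square root of the loss therefore changes the value by $o_p(1)$.

Applying $\pi$ to every member of a model does not increase $J$, and it changes $\Gamma$ by $O(\delta)$. By Lemma 2 we may thus replace $\mathcal A$ by $\mathcal A_\delta$ in both economies, and replace $\hat b_t$ by $b$.

**Step 2: A bounded width.** Given $\rho\in\mathcal P_\infty$, draw $k$ members independently from $\rho$. Their average has mean $w_\rho$ and expected penalty $J(\rho)$. Taking the expectation of the objective gives

$$V_\infty\le V_k\le V_\infty+k^{-1}\sup_a|r(a)|_T^2+Ck^{-1/2}.\tag{11}$$

The supremum is $O_p(\kappa)$, and the same bounds hold in the Gaussian economy.

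Fix $\epsilon\in(0,1)$ and let $k_0=\lceil\kappa/\epsilon\rceil$. By (11), replacing any $k>k_0$ by $k_0$ changes the values by at most $\epsilon\,O_p(1)+C\sqrt\epsilon$. We let $\epsilon\to0$ at the end, so we may assume $k\le k_0$. There are then at most $\exp(2\kappa^2T/\epsilon)$ candidates $\rho$.

**Step 3: Smoothing.** Fix a large constant $A$. Let $\chi$ be smooth and nondecreasing, with $\chi(x)=x$ for $x\le A$ and $\chi$ constant on $[A+1,\infty)$. Replacing the loss $|v|_T^2$ by $\chi(|v|_T^2)$ leaves the value unchanged whenever that value is below $A-\sup|\Gamma|$. In both economies, this event has probability arbitrarily close to one for large $A$.

The function $h(v)=T\chi(|v|_T^2)$ satisfies, in operator norms,

$$|\nabla h|\le C\sqrt T,\qquad \|\nabla^2h\|+\|\nabla^3h\|\le C,\tag{12}$$

where $C$ may depend on $A$.

Condition on the factors and on $\eta$. The contribution of stock $i$ over the whole sample is

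$$\zeta_i(\rho)=N^{-1/2}\big(w_\rho(X_{i,t})\varepsilon_{i,t}\big)_{t=1}^T\in\mathbb R^T.$$

Let $v_0(\rho)=(y_t-b(w_\rho)'G_t)_t$ and $\theta=\kappa^2/\epsilon^2$. Define the soft minimum

$$f=-\frac1{\theta T}\log\sum_\rho\exp\Big\{-\theta h\Big(v_0(\rho)-\sum_i\zeta_i(\rho)\Big)-\theta T\big(J(\rho)+\Gamma(w_\rho)\big)\Big\}.$$

By the count in Step 2, $f$ is within $2\epsilon$ of the truncated minimum.

Define $f^{\mathrm G}$ by substituting $\zeta_i^{\mathrm G}(\rho)=N^{-1/2}(W_{i,t}(w_\rho))_t$ for $\zeta_i(\rho)$. Here the $W_{i,t}$ are independent white noises with $W_t=N^{-1/2}\sum_iW_{i,t}$. It suffices to show that $f-f^{\mathrm G}\to0$.

**Step 4: Replacing one history.** Shocks have conditional mean zero, so $E\zeta_i=0$ and

$$E\big[\zeta_i(\rho)\zeta_i(\rho')'\big]=N^{-1}\langle w_\rho,w_{\rho'}\rangle I_T.\tag{13}$$

This holds however persistent the characteristics are. The Gaussian contributions have the same first two moments.

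Replace the $\zeta_i$ by the $\zeta_i^{\mathrm G}$ one at a time. At stage $i$, let $v(\rho)$ be the argument of $h$ with stock $i$ omitted. Let $f_i$ be the corresponding soft minimum. Let $\mathbb A$ denote the average over $\rho$ with weights proportional to the exponential terms in $f_i$. All three are independent of stock $i$.

For $\zeta=\zeta_i$ or $\zeta=\zeta_i^{\mathrm G}$, and $x\in[0,1]$, set

$$H_x(\rho)=\theta\big[h(v(\rho))-h(v(\rho)-x\zeta(\rho))\big],\qquad g(x)=\log\mathbb A[e^{H_x}].$$

With stock $i$ included, the soft minimum equals $f_i-g(1)/(\theta T)$.

Define

$$Y(\rho)=\theta\,|\nabla h(v(\rho))'\zeta(\rho)|+C\theta|\zeta(\rho)|^2+C\sqrt\theta\,|\zeta(\rho)|.$$

By (12) and $\theta\ge1$, for $C$ large enough we have $|H_x|\le Y$ and $|\partial_x^mH_x|\le Y^m$ for $m=1,2,3$.

Let $\nu=\theta\sqrt{T/N}$, which tends to zero. Condition on the other stocks and fix $\rho$. The argument for (9), together with (12), shows that the first term of $Y$ has sub-Gaussian norm at most $C\nu$. By the triangle inequality, $|\zeta|^2$ has subexponential norm at most $CT/N$. Hence $Y(\rho)$ has subexponential norm at most $C\nu$, uniformly in $\rho$.

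Let $\mathbb A_x$ be $\mathbb A$ reweighted by $e^{H_x}$. Differentiating three times and using Hölder's and Jensen's inequalities gives

$$|g'''(x)|\le C\,\mathbb A_x[Y^3]\le C\,\mathbb A[Y^3e^Y]\,\mathbb A[e^Y].$$

Since $\mathbb A$ is independent of stock $i$, for large $T$ we obtain

$$E\sup_x|g'''(x)|\le C\big(E\mathbb A[Y^6e^{2Y}]\big)^{1/2}\big(E\mathbb A[e^{2Y}]\big)^{1/2}\le C\nu^3.$$

The derivatives $g'(0)$ and $g''(0)$ are linear and quadratic forms in $\zeta(\cdot)$, with coefficients independent of stock $i$. By (13), their expectations are the same for both choices of $\zeta$. Taylor's formula and a sum over stocks give

$$|Ef-Ef^{\mathrm G}|\le\frac{CN\nu^3}{\theta T}=C\epsilon^{-4}\kappa^4\sqrt{T/N}\to0.$$

**Step 5: Concentration.** Use the notation of Step 4, now with all other stocks left unreplaced. We have $|g(1)|\le\mathbb A[e^Y-1]$, so $E[g(1)^2]\le C\nu^2$. The Efron–Stein inequality yields

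$$\operatorname{Var}f\le\sum_iE(f-f_i)^2\le\frac{CN\nu^2}{\theta^2T^2}=\frac CT.$$

The same bound holds for $f^{\mathrm G}$. All these estimates are uniform in the factors and in $\eta$, so $f-f^{\mathrm G}\to0$. Letting $A\to\infty$ and $\epsilon\to0$ completes the proof. □

## C The Value of the Gaussian Problem

We use the following published result.

**Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). *Let $\mathbf Z\in\mathbb R^{T\times d}$, $\mathbf g\in\mathbb R^d$ and $\mathbf h\in\mathbb R^T$ have independent standard normal entries. For compact sets $S_w,S_u$ and a continuous function $\psi$, let*

$$P=\min_{w\in S_w}\max_{u\in S_u}\{u'\mathbf Zw+\psi(w,u)\},$$

$$Q=\min_{w\in S_w}\max_{u\in S_u}\{|w|\,\mathbf h'u+|u|\,\mathbf g'w+\psi(w,u)\}.$$

*Then $\Pr(P<x)\le2\Pr(Q\le x)$ for all $x$. If both sets are convex and $\psi$ is convex in $w$ and concave in $u$, then also $\Pr(P>x)\le2\Pr(Q\ge x)$.*

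The benchmark corresponding to (4) is

$$\tilde V=\min_{\rho\in\mathcal P_\infty}\Big(\sqrt{E(M(w_\rho)+\alpha)^2+s^2}-\frac{W(w_\rho)}{\sqrt T}\Big)_+^2+J(\rho)+\Gamma(w_\rho).\tag{14}$$

**Lemma 3.** *Under Assumptions 1 and 2, $V_k\ge\tilde V-o_p(1)$ for every regular $\Gamma$. If $\Gamma=0$ and the model is wide or convex, then $V_k-\tilde V\to0$.*

**Proof.** We always have $V_k\ge V_\infty$. For wide models, the difference vanishes by (11). For convex models it is zero, because $w_\rho\in\mathcal A$ and $j(w_\rho)\le J(\rho)$. By Theorem 1, it suffices to compare $V_\infty^{\mathrm G}$ with $\tilde V$.

As in Step 1 above, replace $\mathcal A$ by $\mathcal A_\delta$ in both problems. In an orthonormal basis for $\langle\cdot,\cdot\rangle$, the models $w_\rho$ form a polytope. The function $\bar J(w)=\min\{J(\rho):w_\rho=w\}$ is convex and piecewise linear on it, and $b(w)$ is linear.

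Condition on the factors and on $\eta$, and write $|v|_T^2=T^{-1}\max_u(2u'v-|u|^2)$. Apply the min-max theorem with $S_u$ a ball. For fixed $T$, let its radius tend to infinity. The constraint is eventually inactive in both problems, almost surely. After changing the signs of Gaussian variables and maximizing over the direction and length of $u$, the comparison problem is

$$Q=\min_w\Big(\big|\,y-(b(w)'G_t)_t+\|w\|\mathbf h\,\big|_T-\frac{\mathbf g'w}{\sqrt T}\Big)_+^2+\bar J(w)+\Gamma(w).$$

Identify $\mathbf g'w$ with $W(w)$.

Both $b(w)$ and $\|w\|$ are bounded. Expand the squared norm inside $Q$ and use the convergence of the factor moments. Its cross terms involving $\mathbf h$ or $\eta$ are $O_p(T^{-1/2})$. The squared norm therefore equals $E(M(w)+\alpha)^2+s^2+o_p(1)$, uniformly in $w$. Hence $Q-\tilde V\to0$.

Finally, $\tilde V=O_p(1)$, and $(\tilde V+\sup|\Gamma|)^{1/2}$ is a $C/\sqrt T$-Lipschitz function of $\mathbf g$. By Gaussian concentration, there are nonrandom numbers $v_T$ with $\tilde V-v_T\to0$. The first min-max inequality gives $V_\infty^{\mathrm G}\ge v_T-o_p(1)$. When $\Gamma=0$, the second gives the reverse bound. □

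## D Proofs of Theorems 3 and 4

Write $\|\cdot\|_2$ for the $L^2$ norm of an out-of-sample payoff. On all models, $c\le\|M(w_\rho)\|_2\le C$. Comparing $\tilde\rho$ with a fixed model shows that $\tilde p\le C$ with probability tending to one.

For $w=w_\rho$, let $\tilde M=M(\tilde w)$, $\Delta=M(w)-\tilde M$ and $p(w)=q(w)_+$. The derivative of $q$ at $\tilde w$ in the direction $w-\tilde w$ is

$$\Lambda(w)=\frac{E[\tilde M\Delta]}{\|\tilde M\|_2}-\frac{W(w-\tilde w)}{\sqrt T}.$$

Differentiating $\Phi$ along mixtures of $\tilde\rho$ and $\rho$ gives the first-order condition

$$2\tilde p\,\Lambda(w)+J(\rho)-J(\tilde\rho)\ge0.\tag{15}$$

**Lemma 4.** *For all $\rho\in\mathcal P_\infty$,*

$$\Phi(\rho)-\Phi(\tilde\rho)\ge(p(w)-\tilde p)^2+c\,\tilde p\,\|w-\tilde w\|^2.$$

**Proof.** For every real $x$, the payoff $\tilde M+x\Delta$ has the form $M(w')$, so its squared norm is at least $\mathcal L_*$. The squared sine of the angle between $\tilde M$ and $\Delta$ is therefore at least $\mathcal L_*/\mathcal L(\tilde w)\ge c$.

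Let $\Delta_\perp$ be the part of $\Delta$ orthogonal to $\tilde M$. Then $\|\Delta_\perp\|_2^2\ge c\|\Delta\|_2^2\ge c\|w-\tilde w\|^2$. It follows that

$$q(w)-q(\tilde w)-\Lambda(w)=\|M(w)\|_2-\frac{E[\tilde MM(w)]}{\|\tilde M\|_2}\ge\frac{\|\Delta_\perp\|_2^2}{2\|M(w)\|_2}\ge c\|w-\tilde w\|^2.$$

We also have

$$p(w)^2-\tilde p^2\ge2\tilde p\big(q(w)-q(\tilde w)\big)+(p(w)-\tilde p)^2.$$

Combining these two inequalities with (15) proves the lemma. □

**Proof of Theorem 3.** By Lemma 3,

$$\hat{\mathcal L}(\hat w)+J(\hat\rho)=\Phi(\tilde\rho)+o_p(1).\tag{16}$$

*Part (i).* Fix $e$ with $|e|\le1/2$. Apply Lemma 3 with the penalty $j/(1+e)$, and then apply Lemma 4:

$$\begin{aligned}(1+e)\hat{\mathcal L}(\hat w)+J(\hat\rho)&\ge\min_\rho\{\Phi(\rho)+e\,p(w_\rho)^2\}-o_p(1)\\&\ge\Phi(\tilde\rho)+e\tilde p^2-2e^2\tilde p^2-o_p(1).\end{aligned}$$

Subtracting (16) gives $e(\hat{\mathcal L}(\hat w)-\tilde p^2)\ge-Ce^2-o_p(1)$. Use both signs of $e$ and let $e\to0$. This proves the first limit, and the second follows from (16).

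*Part (ii).* By (5) and part (i), $\tilde p\ge c$ with probability tending to one. Apply Lemma 3 with $e\Gamma$. Since $\Gamma$ is Lipschitz, Lemma 4 gives

$$\hat{\mathcal L}(\hat w)+J(\hat\rho)+e\Gamma(\hat w)\ge\Phi(\tilde\rho)+e\Gamma(\tilde w)-Ce^2-o_p(1).$$

Conclude as in part (i).

*Part (iii).* Dividing (15) by $\gamma$ gives the first-order condition for the convex problem (6). □

**Proof of Theorem 4.** The second identity in (7) follows from Theorem 3 and the definition of $\gamma$.

Let $\tilde V(\alpha,s)$ denote (14) with $\Gamma=0$, and let $e=|\alpha|+s^2$ be small. Uniformly over models,

$$\sqrt{E(M(w)+\alpha)^2+s^2}=\|M(w)\|_2+\frac{2\alpha E[M(w)]+s^2}{2\|M(w)\|_2}+O(e^2).$$

The function $x\mapsto x_+^2$ has a Lipschitz derivative. So the objective in (14) equals

$$\Phi(\rho)+\big(2\alpha E[M(w)]+s^2\big)\frac{p(w)}{\|M(w)\|_2}+O\big(e^2(1+p(w))\big).$$

Work on the event $c\le\tilde p\le C$, whose probability tends to one. The middle term differs from its value at $\tilde w$ by at most $Ce(|p(w)-\tilde p|+\|w-\tilde w\|)$. The remainder is at most $Ce^2+Ce|p(w)-\tilde p|$. Use Lemma 4 for a lower bound and evaluate at $\tilde\rho$ for an upper bound. This gives

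$$\tilde V(\alpha,s)=\Phi(\tilde\rho)+\gamma\big(2\alpha E[\tilde M]+s^2\big)+O(e^2).\tag{17}$$

With $\alpha=0$, equation (17) and Lemma 3 prove (8).

With $s=0$, evaluate (4) at $\hat\rho$ and use Lemma 3:

$$\hat{\mathcal L}(\hat w)+J(\hat\rho)+\frac{2\alpha}T\sum_t\hat M_t+\alpha^2\ge\tilde V(\alpha,0)-o_p(1).$$

Substitute (16) and (17), use both signs of $\alpha$, and let $\alpha\to0$. We obtain $T^{-1}\sum_t\hat M_t-\gamma E[\tilde M]\to0$. Theorem 3(ii) allows us to replace $E[\tilde M]$ by $E[M(\hat w)]$. □

## E Remaining Proofs

**Proof of Corollary 5.** The right inequality holds by the definition of $\mathcal L_*$.

For the left inequality, Theorem 3(i) gives $J(\rho_*)\le J(\tilde\rho)+o_p(1)$. Since $\tilde p$ is bounded away from zero, (15) implies $\Lambda(w_*)\ge-o_p(1)$.

The true SDF prices $R(\tilde w)$, so $E[\tilde MM(w_*)]=\mathcal L_*$. Also $W(w_*)/\sqrt T\to0$, because $w_*$ is nonrandom and bounded. Therefore

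$$\Lambda(w_*)=\mathcal L_*\big/\sqrt{\mathcal L(\tilde w)}-\tilde p+o_p(1).$$

Hence $\mathcal L_*\ge\tilde p\sqrt{\mathcal L(\tilde w)}-o_p(1)$, and Theorem 3 completes the proof. □

**Proof of Corollary 6.** Apply Lemma 3 with $j=0$, $k=\infty$, $\alpha=s=0$, and the regular function

$$\Gamma(w)=-\big(\sqrt{\mathcal L(w)}-\omega\big)_+^2.$$

By linearity and Gaussian concentration, $\sup_\rho W(w_\rho)/\sqrt T=\omega+o_p(1)$. Thus $\tilde V\ge-o_p(1)$, which proves the first claim.

For the second claim, let $w^\circ$ minimize $\mathcal L$ over models of width $k$. Lemma 3, applied to the one-member architecture $\{w^\circ\}$, gives $\hat{\mathcal L}(w^\circ)-\mathcal L(w^\circ)\to0$. Now combine $\hat{\mathcal L}(\hat w)\le\hat{\mathcal L}(w^\circ)+o_p(1)$ with the first claim. □

**Proof of Proposition 2.** Take no factors and independent standard normal shocks. Each stock has a permanent characteristic, drawn independently and uniformly from $m=\lfloor T/2\rfloor$ values. Let $\mathcal A=[-K,K]^m$, $j=0$, $\Gamma=0$ and $y=1$.

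The number of occupied values is $m'=m(1-e^{-2n})+o_p(T)$. Given the characteristics, every return vector $r(w)$ lies in the span of $m'$ independent isotropic Gaussian vectors in $\mathbb R^T$. This span is a uniformly random subspace. Projecting the vector of ones onto it gives

$$V_k\ge1-m'/T-o_p(1)=\tfrac12\big(1+e^{-2n}\big)-o_p(1).$$

The Gaussian economy does not depend on $N$, so $V_k^{\mathrm G}-\tilde V\to0$ by the proof of Lemma 3. Here $W(w)=m^{-1/2}\sum_lw_l\mathbf g_l$. Choose $w_l$ to be $\mathbf g_l$ clipped to $[-K,K]$.

As $T\to\infty$ and then $K\to\infty$, we have $\mathcal L(w)\to2$ and $W(w)/\sqrt T\to1/\sqrt2$. The benchmark objective therefore tends to $(\sqrt2-1/\sqrt2)^2=1/2$. For a large fixed $K$, it follows that $V_k-V_k^{\mathrm G}\ge e^{-2n}/4$ with probability tending to one. □
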